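# Calibration with Checking Rules without Symmetrization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Foster, Rakhlin, Sridharan and Tewari that bounds the value of the calibration game by a sequential covering number. An elementary induction replaces a class of checking rules with covering number $N$ by $N$ fixed rules, and a union bound finishes the argument. The constants improve, and the condition on the horizon disappears. The statement needs one repair: with the covering number exactly as printed, it is false for some rules that read past outcomes. We give a counterexample and prove the repaired theorem for all classes. The repair changes nothing for rules that ignore past outcomes, and it preserves every application in the original paper.

## 1 Introduction

Suppose that a weather forecaster is to be audited. Each auditor selects certain days, using the record so far and the current forecast, and compares the forecasts on those days with the rain that fell. Such an auditor is called a *checking rule*. Foster and Vohra [5] showed that a randomized forecaster can pass the classical calibration audit whatever the weather does. Foster, Rakhlin, Sridharan and Tewari [4] considered an arbitrary class $\zeta$ of rules. Their main result, Theorem 4, bounds the minimax probability that some rule finds an error above $\theta$ after $T$ rounds:

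$$\mathcal V_T^\theta(\zeta)\le 8\,\mathcal N(\zeta,T)\exp\left(-\frac{T\theta^2}{64\,c_k}\right)\qquad\text{for } T>\frac{16c_k\log 4}{\theta^2}. \tag{1}$$

Here $\mathcal N$ is a covering number on binary trees, $k$ is the number of outcomes, and $c_k$ is a martingale concentration constant, taken to be $8k$ for the $\ell_p$ norms.

Inequality (1) looks like a union bound over $\mathcal N$ rules. Can it be proved as one? The obstacle is that the cover may change from one binary tree to the next, while the game branches far more than two ways. The proof in [4] therefore moves the game onto a binary tree, by means of a tangent sequence and a round-by-round symmetrization. We instead extend the covers to the whole game. This costs nothing: covers for different continuations can share their members, so for each of the two values a rule can take, only the hardest continuation matters. The resulting proof has no tangent sequence, no random signs and no vector-valued concentration theorem. Its only outside ingredients are the minimax theorem for finite matrices and the scalar Hoeffding–Azuma inequality.

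The two hardest continuations may begin with different outcomes, which the trees in Definition 3 of [4] do not allow. No proof can avoid this point, because (1) is false under that definition (Section 6). We allow the two outcomes to differ and call the resulting covering number $\mathcal N^*$. We prove (1), with better constants, for $\mathcal N^*$ and every class. This gives (1) verbatim when the rules ignore past outcomes. For all classes it gives (1) with the ordinary sequential covering number $N(\zeta,T)$.

Several of the ideas have a history. Applying the minimax theorem and then rounding Nature's conditional probability is Hart's argument [5, 8], and it is also the first step in [4]. Ben-David, Pál and Shalev-Shwartz [2] replaced a class by finitely many experts, with a count governed by the Littlestone dimension. Alon et al. [1] describe the union bound for martingales over such experts. Families of this kind are compared with tree covers through fat-shattering dimensions in [9], and sharp bounds for approximate ones appear in [11]. A count in terms of a dimension does not give (1), which calls for the covering number itself. Lemma 1 supplies that exact count, which we have not seen stated before. Its proof combines the splitting and merging of covers in the sequential Sauer–Shelah lemma of Rakhlin, Sridharan and Tewari [10] with a way of bounding covers from below that is close to [12, Appendix A] and [6, Lemma 2.7].

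## 2 Notation

We keep the notation of [4]. Thus $[T]=\{1,\dots,T\}$, the probability simplex in $\mathbb R^k$ is $\Delta_k$, and $E_k$ is its set of vertices. We also regard $p\in\Delta_k$ as the distribution on $E_k$ with mean $p$. The norm $\|\cdot\|$ on $\mathbb R^k$ is arbitrary, subject to the normalization $\|x\|\le1$ for $x\in E_k$, which the proof in [4] also uses. By the triangle inequality, $\|v\|\le\|v\|_1$ for all $v$.

A *$\mathcal Y$-valued tree* $\mathbf y$ of depth $n$ consists of maps $\mathbf y_t:\{\pm1\}^{t-1}\to\mathcal Y$ for $t\in[n]$. For a path $\epsilon\in\{\pm1\}^n$, we abbreviate $\mathbf y_t(\epsilon_1,\dots,\epsilon_{t-1})$ to $\mathbf y_t(\epsilon)$.

We use two textbook facts [3, Chapter 7 and Lemma A.7].

* **Minimax theorem.** For a real function $u$ on a product of two finite sets,
$$\min_q\max_b\ \mathbb E_{a\sim q}\,u(a,b)=\max_p\min_a\ \mathbb E_{b\sim p}\,u(a,b),$$
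where $q$ and $p$ range over probability distributions on the two sets.
* **Hoeffding–Azuma inequality.** Let $D_1,\dots,D_T$ be real martingale differences, each confined to an interval of length one determined by the past. Then $\mathbb P(\sum_t D_t>aT)\le\exp(-2Ta^2)$ for all $a>0$.

## 3 The Setting

In round $t\in[T]$, the forecaster selects a distribution $q_t$ on $\Delta_k$, Nature selects an outcome $x_t\in E_k$, and a forecast $f_t$ is drawn from $q_t$. Both sides know the history $z_t=((f_1,x_1),\dots,(f_{t-1},x_{t-1}))$. A checking rule $c$ assigns a value $c(z_t,f_t)\in\{0,1\}$ to each history and forecast. For a nonempty class $\zeta$ of rules and $\theta>0$, the calibration error and the value of the game are

$$\mathbf R_T=\sup_{c\in\zeta}\left\|\frac1T\sum_{t=1}^T c(z_t,f_t)(f_t-x_t)\right\|,$$

$$\mathcal V_T^\theta(\zeta)=\inf_{q_1}\sup_{x_1}\mathbb E_{f_1\sim q_1}\cdots\inf_{q_T}\sup_{x_T}\mathbb E_{f_T\sim q_T}\,\mathbf 1\{\mathbf R_T>\theta\}.$$

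## 4 General Upper Bound on the Value $\mathcal V_T^\theta(\zeta)$

As in [4], fix $0<\delta\le\theta/2$ and a finite grid $C_\delta\subset\Delta_k$ that comes within distance $\delta$ of every point of $\Delta_k$. A *grid play* is a play whose forecasts all lie in $C_\delta$, and its *positions* are the pairs $(z_t,f_t)$ for $t\in[T]$.

The positions form a finite forest $\mathcal F$. Its roots are the pairs $(\emptyset,f)$. Before round $T$, the children of $(z,f)$ are the pairs $((z,f,x),f')$ with $x\in E_k$ and $f'\in C_\delta$, where $(z,f,x)$ denotes $z$ extended by $(f,x)$. A *branch* of a forest is a sequence of nodes leading from a root to a leaf. A tree $\mathbf y$ *lies in* a forest if $(\mathbf y_1(\epsilon),\mathbf y_2(\epsilon),\dots)$ is a branch for every $\epsilon$.

**Definition 1** ([10]). Let $\mathcal G\subseteq\{0,1\}^{\mathcal Y}$, and let $\mathbf y$ be a $\mathcal Y$-valued tree. A set $V$ of $\{0,1\}$-valued trees of the same depth is a *0-cover* of $\mathcal G$ on $\mathbf y$ if, for each $g\in\mathcal G$ and each path $\epsilon$, some $\mathbf v\in V$ has $\mathbf v_t(\epsilon)=g(\mathbf y_t(\epsilon))$ for all $t$. The least size of a 0-cover is $N(\mathcal G,\mathbf y)$. Its maximum over all trees of depth $T$ is $N(\mathcal G,T)$.

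**Definition 2.** The *checking covering number* $\mathcal N^*(\zeta,T)$ is the maximum of $N(\zeta,\mathbf y)$ over trees $\mathbf y$ that lie in $\mathcal F$.

The number $\mathcal N(\zeta,T)$ in (1) is the same maximum over the trees of the form

$$\mathbf y_t(\epsilon)=\Big(\big((\mathbf p_s(\epsilon),\mathbf x_s(\epsilon))\big)_{s<t},\ \mathbf p_t(\epsilon)\Big), \tag{2}$$

where $\mathbf p$ is a $C_\delta$-valued tree and $\mathbf x$ is an $E_k$-valued tree. These are the trees lying in $\mathcal F$ whose sibling nodes always record the same last outcome. Therefore

$$\mathcal N(\zeta,T)\le\mathcal N^*(\zeta,T)\le N(\zeta,T).$$

If the rules ignore past outcomes, then $\mathcal N=\mathcal N^*$. Indeed, overwriting every outcome by one fixed vertex puts a tree in the form (2) and changes no value of any rule.

The next lemma takes the place of symmetrization. It is proved in Section 7.

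**Lemma 1.** *There is a set $H$ of at most $\mathcal N^*(\zeta,T)$ functions $\mathcal F\to\{0,1\}$ such that, for every grid play and every $c\in\zeta$, some $h\in H$ satisfies $h(z_t,f_t)=c(z_t,f_t)$ for all $t\in[T]$.*

The matching function $h$ may depend on the whole play, but the set $H$ is fixed in advance. A union bound needs nothing more.

**Theorem 2.** *Let $T\ge1$ and $\theta>0$, and write $\mathcal N^*=\mathcal N^*(\zeta,T)$.*

*(a) We have*
$$\mathcal V_T^\theta(\zeta)\le 2^k\,\mathcal N^*\exp\left(-\frac{T\theta^2}{8}\right)\qquad\text{and}\qquad \mathcal V_T^\theta(\zeta)\le 2\,\mathcal N^*\exp\left(-\frac{T\theta^2}{8k}\right).$$

*(b) Let $c_k$ be any constant such that $\mathbb P(\|\frac1T\sum_t d_t\|>a)\le2\exp(-Ta^2/c_k)$ for all $a>0$ and all $\mathbb R^k$-valued martingale differences with $\|d_t\|\le1$. Then*
$$\mathcal V_T^\theta(\zeta)\le 2\,\mathcal N^*\exp\left(-\frac{T\theta^2}{16\,c_k}\right).$$

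For $c_k=8k$, part (a) improves the exponent in (1) by a factor of 64. Part (b) covers any other constant that a particular norm may admit.

***Proof of Theorem 2.*** Confine the forecaster to $C_\delta$, which can only raise the value. Let $U(z)$ be the value of this finite game from history $z$. Thus $U=\mathbf 1\{\mathbf R_T>\theta\}$ on complete plays, and otherwise

$$U(z)=\min_{q}\max_{x\in E_k}\mathbb E_{f\sim q}\,U(z,f,x)=\max_{p\in\Delta_k}\min_{f\in C_\delta}\mathbb E_{x\sim p}\,U(z,f,x)$$

by the minimax theorem. Generate a random grid play as follows. At history $z_t$, fix a maximizer $p_t$ on the right, fix $f_t\in C_\delta$ with $\|f_t-p_t\|\le\delta$, and draw $x_t\sim p_t$. Both $p_t$ and $f_t$ are functions of $z_t$, and $U(z_t)\le\mathbb E[U(z_{t+1})\mid z_t]$. Hence

$$\mathcal V_T^\theta(\zeta)\le U(\emptyset)\le\mathbb P(\mathbf R_T>\theta).$$

Take $H$ from Lemma 1, and for $h\in H$ put

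$$S_h=\frac1T\sum_{t=1}^T h(z_t,f_t)(p_t-x_t).$$

For fixed $h$, the summands are martingale differences. Lemma 1 and the triangle inequality give $\mathbf R_T\le\delta+\max_{h\in H}\|S_h\|$. Since $\delta\le\theta/2$,

$$\mathcal V_T^\theta(\zeta)\le\sum_{h\in H}\mathbb P\big(\|S_h\|>\theta/2\big). \tag{3}$$

Part (b) follows on taking $d_t=\frac12h(z_t,f_t)(p_t-x_t)$ and $a=\theta/4$.

For part (a), write $v(A)=\sum_{i\in A}v_i$ for $A\subseteq[k]$. The coordinates of $S_h$ sum to zero, so

$$\|S_h\|\le\|S_h\|_1=2\max_{A\subseteq[k]}S_h(A).$$

As $x_t(A)\in\{0,1\}$, the Hoeffding–Azuma inequality gives $\mathbb P(S_h(A)>\theta/4)\le\exp(-T\theta^2/8)$. Summing over $A$ and using (3) proves the first bound. Taking $k$-th roots gives the second, because $\mathcal V_T^\theta(\zeta)\le1\le\mathcal N^*$. □

## 5 Families of Checking Rules

There are two immediate ways to bound $\mathcal N^*$.

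First, $\mathcal N^*(\zeta,T)$ is at most the number of distinct restrictions of the rules to $\mathcal F$, since evaluating these restrictions on a tree gives a 0-cover. This is how [4] treats finite classes, arbitrary and VC classes of history-invariant rules, time-dependent rules, and rules with limited lookback or computation.

Second, suppose each rule has the form $c(z,f)=g(\phi(z),f)$ for a fixed map $\phi$ and some $g\in\mathcal G$. Applying $\phi$ to the histories in a tree shows that $\mathcal N^*(\zeta,T)\le N(\mathcal G,T)$. The latter is at most $(eT)^d$ when $\mathcal G$ has Littlestone dimension $d$ [10]. This is how Lemmas 8 and 11 and Corollary 12 of [4] are obtained.

Every covering argument in Section 5 of [4] therefore applies to $\mathcal N^*$ unchanged. The rates also improve. If $\mathcal N^*(\zeta,T)\le M$ for every grid and $0<\eta<1$, Theorem 2(a) yields a forecaster for which, with probability at least $1-\eta$,

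$$\mathbf R_T\le\sqrt{\frac{8\,\big(k\log2+\log(M/\eta)\big)}{T}}.$$

Here $k$ is added to $\log(M/\eta)$, whereas (1) with $c_k=8k$ multiplies the two.

## 6 Lower Bounds

This section shows that the covering number had to be repaired. It plays no part in the proof of Theorem 2.

On a tree of the form (2), the outcome $\mathbf x_t(\epsilon)$ is determined by $\epsilon_1,\dots,\epsilon_{t-1}$. A covering tree can thus consult the current outcome, which no checking rule can do. The following class exploits this.

**Lemma 3.** *For $k=2$ and the $\ell_1$ norm, there is a class $\zeta$ such that, for every $T$ and every grid,*

$$\mathcal N(\zeta,T)\le2(T+1)\qquad\text{and}\qquad\mathcal V_T^{1/4}(\zeta)\ge\frac13.$$

*Proof.* For each infinite sequence $w$ in $E_2$ and each $u\in E_2$, let $\zeta$ contain the rule

$$c_{w,u}(z_t,f_t)=\mathbf 1\{x_s=w_s\text{ for all }s<t,\text{ and }w_t=u\}.$$

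Consider a tree of the form (2). For $s\in[T+1]$ and $u\in E_2$, define the $\{0,1\}$-valued tree

$$\mathbf v^{s,u}_t(\epsilon)=\begin{cases}\mathbf 1\{\mathbf x_t(\epsilon)=u\}&\text{if }t<s,\\ \mathbf 1\{\mathbf x_t(\epsilon)\ne u\}&\text{if }t=s,\\ 0&\text{if }t>s.\end{cases}$$

Given $w$ and $\epsilon$, let $s$ be the first round with $w_s\ne\mathbf x_s(\epsilon)$, or $T+1$ if there is none. Then $\mathbf v^{s,u}$ matches $c_{w,u}$ along $\epsilon$. This proves the first inequality.

Now take any play, and let $w$ begin with its outcomes $x_1,\dots,x_T$. The rule $c_{w,u}$ is active exactly when $x_t=u$. In those rounds $f_t-x_t=(1-\langle f_t,x_t\rangle)(u'-u)$, where $u'$ is the other vertex and $\|u'-u\|_1=2$. Averaging over the two choices of $u$ gives

$$\mathbf R_T\ge L:=\frac1T\sum_{t=1}^T\big(1-\langle f_t,x_t\rangle\big).$$

Since $L\le1$, it follows that $\mathbf 1\{\mathbf R_T>1/4\}\ge(4L-1)/3$. Insert this in the definition of the value, and bound each supremum over $x_t$ from below by the uniform average over $E_2$. Every term $1-\langle f_t,x_t\rangle$ then has mean $1/2$, whatever $q_t$ is. The value is therefore at least $1/3$. □

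For this class, with $\theta=1/4$ and $c_2=16$, inequality (1) would give $1/3\le16(T+1)e^{-T/16384}$ for all large $T$. This fails at $T=10^6$, for example.

A faulty step occurs in the proof of Lemma 3 of [4]. The sign $\epsilon_{T-1}$ is introduced by exchanging $x_{T-1}$ with its tangent copy, but the later history, which contains $x_{T-1}$, is left as it was. In later work on regret against history-dependent strategies, Han, Rakhlin and Sridharan [7] use a separate tree for the histories.

One may still ask what can be proved for all classes in terms of $\mathcal N$. By Lemma 3, a general bound $\psi(\mathcal N)e^{-aT\theta^2}$, with $a>0$ and $\psi$ nondecreasing, must have $\psi(2T+2)\ge e^{aT/16}/3$. Exponential dependence on $\mathcal N$ is thus necessary. By Theorem 2 and the following lemma, it is also sufficient.

**Lemma 4.** *For every nonempty class $\zeta$, we have $\mathcal N^*(\zeta,T)\le2^{\mathcal N(\zeta,T)-1}$.*

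## 7 Proofs

***Proof of Lemma 1.*** Let $F$ be a finite forest whose branches all have $n$ nodes, and let $G$ be a class of $\{0,1\}$-valued functions defined on its nodes. Say that a set $H$ of such functions *imitates* $G$ on $F$ if, on each branch, each $g\in G$ coincides with some $h\in H$. Let $m(G,F)$ be the least size of such a set. We show by induction on $n$ that

$$m(G,F)\le N(G,\mathbf y)\quad\text{for some tree }\mathbf y\text{ lying in }F. \tag{4}$$

The lemma is the case $G=\zeta$, $F=\mathcal F$. If $G$ is empty, both sides of (4) are zero, so assume it is not.

Let $F_r$ be the component of $F$ with root $r$. List a smallest imitating set for each component, repeating entries until all lists are as long as the longest. The components are disjoint, so the $i$-th entries combine into one function on $F$. Every branch lies within one component, and hence

$$m(G,F)\le\max_r m(G,F_r). \tag{5}$$

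We may therefore assume that $F$ has a single root $r$. If $n=1$, both sides of (4) count the values that $G$ takes at $r$.

If $n>1$, let $F'$ be $F$ with its root removed, and let $G_b=\{g\in G:g(r)=b\}$ for $b\in\{0,1\}$. A set that imitates $G_b$ on $F'$ also imitates it on $F$, once its members are given the value $b$ at $r$. So

$$m(G,F)\le m(G_0,F')+m(G_1,F'). \tag{6}$$

By induction, there are trees $\mathbf y^0,\mathbf y^1$ lying in $F'$ with $m(G_b,F')\le N(G_b,\mathbf y^b)$. Let $\mathbf y$ have root $r$, left subtree $\mathbf y^0$ and right subtree $\mathbf y^1$. Then $\mathbf y$ lies in $F$.

Let $V$ be a smallest 0-cover of $G$ on $\mathbf y$, and let $V_b$ consist of its members with root label $b$. A function in $G_b$ can be matched only by a member of $V_b$. Considering the paths that enter $\mathbf y^b$, we see that the subtrees on that side of the members of $V_b$ form a 0-cover of $G_b$ on $\mathbf y^b$. With (6), this gives

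$$m(G,F)\le N(G_0,\mathbf y^0)+N(G_1,\mathbf y^1)\le|V_0|+|V_1|=N(G,\mathbf y).\qquad\square$$

***Proof of Lemma 4.*** Call the restriction of a function to a branch its *pattern* on that branch. We claim that $m(G,F)\le2^{j-1}$ whenever $G$ is nonempty and has at most $j$ patterns on each branch.

We induct on $n$, and by (5) we may assume a single root. For $n=1$, we have $m(G,F)\le j\le2^{j-1}$. For $n>1$, apply (6). If one of $G_0,G_1$ is empty, the induction hypothesis for the other gives the claim. Otherwise each has at most $j-1$ patterns on every branch of $F'$, so $m(G,F)\le2\cdot2^{j-2}$.

Any branch of $\mathcal F$ is obtained from (2) by taking the maps $\mathbf p_t$ and $\mathbf x_t$ constant. Along a fixed path, distinct patterns need distinct covering trees. The claim thus applies to $\zeta$ with $j=\mathcal N(\zeta,T)$. Finally, $\mathcal N^*(\zeta,T)\le m(\zeta,\mathcal F)$, because evaluating an imitating set on a tree lying in $\mathcal F$ gives a 0-cover. □
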